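# Three UCB Sellers Can Collude Forever via Mutual Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sellers that set prices with the Upper Confidence Bound (UCB) algorithm are known to collude when profits are deterministic and their algorithms are identical. Whether such collusion can last forever under independent demand noise has been examined only by simulation. We prove that it can. We study three sellers and two prices, in an open set of games where the low price is strictly dominant, and we allow arbitrary exploration constants. Almost surely, either the sellers eventually compete, or they all charge the high price in a fraction of the rounds that stays bounded away from zero. In the second case some seller earns nearly the full cartel profit on average, at all horizons outside a set of logarithmic density zero. The second case has positive probability, so every seller has expected regret $\Omega(T)$. The proof treats the rivals' prices as a poisoning attack and builds on the conservativeness of UCB discovered by Rangi et al. (2021). It also shows that a contamination budget independent of $T$ makes collusion permanent with probability arbitrarily close to one.

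## 1 Introduction

A seller who does not know its demand can treat prices as the arms of a bandit. When competing sellers do this, prices may stay above the competitive level although nobody communicates or observes a rival. Hansen, Misra and Pai (2021) found this effect for UCB-type algorithms, and Calvano et al. (2020) found a related one for Q-learning.

The existing proofs for UCB rest on synchronization. Identical algorithms that receive identical rewards always choose the same price, so they only ever compare "all high" with "all low" (Hansen et al., 2021; Douglas et al., 2024). Independent noise invalidates this argument. Sooner or later a seller tries the low price alone and learns that undercutting pays. Simulations cannot tell whether the resulting price war ends collusion for good. To our knowledge, no published result decides whether UCB collusion can persist under noise.

We approach this problem through the work of Rangi, Tran-Thanh, Xu and Franceschetti (2021) on reward poisoning. They proved that UCB is *conservative*: whatever rewards it receives, it tries each arm $\Omega(\log t)$ times. They deduced that misleading UCB until time $T$ takes contamination of essentially logarithmic order, matching known attacks (Jun et al., 2018; Liu and Shroff, 2019).

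In a market, the rivals supply the contamination. A price war of length $s$ depresses each seller's estimate of the low price, and this can support a cartel until time $e^{\Theta(s)}$. Conservativeness then forces a new war. We show that the new war supplies the contamination for the next cartel.

Our contributions are the following.

- In Section 3 we show that price wars end in new cartels with probability tending to one (Proposition 1). This yields an almost sure dichotomy between competition and permanent collusion (Theorem 1).
- In Section 4 we show that permanent collusion has positive probability for all exploration constants and initial price orders (Theorem 2).
- We deduce that a finite, one-time attack makes permanent collusion nearly certain (Corollary 1). Thus the protection that conservativeness gives a single learner is lost in a market.

These results concern three sellers, two prices, and games in which being undercut is only slightly worse than competing. We do not estimate the probability of collusion in the absence of an attacker.

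## 2 Preliminaries and Problem Statement

### 2.1 The Pricing Game

In each round, each of three firms charges a high price $H$ or a low price $L$. A round is a *cartel round* if all charge $H$, and an *all-low round* if all charge $L$. A firm charging $H$ has mean profit $R$ in a cartel round and $S$ otherwise. A firm charging $L$ has mean profit $d_k$ when $k$ rivals charge $H$. We assume

$$0<S<d_0<d_1<\frac{d_0+R}{2},\qquad R<d_2<1. \tag{1}$$

Hence $L$ is strictly dominant. We write

$$g=d_0-S,\qquad b=R-S,\qquad D=d_1-d_0.$$

An example is the two-price version of Varian's (1980) model. Each firm has a mass of loyal customers, and a unit mass of shoppers is divided among the cheapest firms. Take prices $p_L=6D$ and $p_H=3b$ and loyal mass $(2D-g)/(p_H-p_L)$. Up to an additive constant, this gives every game (1) with $d_2-d_0=4D$ and $g<2D$.

Let $u_i(t)$ be the mean profit of firm $i$ in round $t$. The firm observes only $r_i(t)=u_i(t)+\xi_i(t)\in[0,1]$. Given the past and the current prices, the three noises are independent and have mean zero. Their laws depend only on the firm and the price profile. We assume that for some $\sigma>0$,

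$$\text{the support of every noise law contains }[-\sigma,\sigma]. \tag{2}$$

Uniform and truncated Gaussian noise are examples. Without loss of generality $\sigma\le D$.

### 2.2 UCB Sellers

Let $M_i(t)$ and $N_i(t)$ count the rounds before $t$ in which firm $i$ charged $H$ and $L$. Let $\hat\mu_i^H(t)$ and $\hat\mu_i^L(t)$ be the corresponding empirical means. Each firm first tries both prices in some fixed order. It then follows UCB (Auer et al., 2002) with its own constant $\alpha_i>0$, charging $H$ or $L$ according to which of

$$X_i(t)=\hat\mu_i^H(t)+\sqrt{\frac{\alpha_i\log t}{M_i(t)}},\qquad Y_i(t)=\hat\mu_i^L(t)+\sqrt{\frac{\alpha_i\log t}{N_i(t)}} \tag{3}$$

is larger. Ties are broken by a fixed rule. The square roots are called *bonuses*.

Let $Q(t)$ be the number of cartel rounds before $t$, and let $q(t)=Q(t)/t$. Let $U_i(t)$ be the average of $u_i(s)$ over $s<t$. The regret of a firm is its loss of mean profit relative to always charging $L$ against the realized prices of its rivals. Up to round $T$ it is at least $(d_2-R)Q(T)$.

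**Question 1:** *Does independent noise force $q(T)\to0$, or can UCB sellers collude forever?*

**Question 2:** *How much contamination does an outside attacker need in order to sustain collusion up to time $T$?*

## 3 Characterization of the Long-Run Outcome

Throughout, we fix $0<\delta\le(R+d_0-2d_1)/6$. Firm $i$ is *rich* at time $t$ if $U_i(t)\ge R-3\delta$. All proofs are in the appendix.

### 3.1 Conservativeness and the Life of a Cartel

The first lemma is Lemma 1 of Rangi et al. (2021), adapted to two arms and a general exploration constant.

**Lemma 1 (Conservativeness).** *For all large $t$ and every sequence of rewards in $[0,1]$, we have $M_i(t),N_i(t)\ge(\alpha_i/5)\log t$. In particular, every bonus is at most $3$.*

So no unbroken cartel lasts forever. The lemma also implies that a low-price index can fall by a constant only through $\Omega(\log t)$ trials of the low price. We will use these trials as repeated chances for the noise to change the course of a price war.

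Let $Z_i^H(t)$ and $Z_i^L(t)$ be the sums of $\xi_i(s)$ over the rounds $s<t$ in which firm $i$ charged $H$ and $L$. Round $t$ is *regular* if, for every $i$,

$$|Z_i^H(t)|,\ |Z_i^L(t)|\le t^{2/3}\qquad\text{and}\qquad Z_i^L(t)\ge-gN_i(t). \tag{4}$$

By Azuma's inequality and Lemma 1, almost surely all late rounds are regular. Put

$$y=\tfrac12\min\Big\{D/2,\ \delta\sqrt{\min_i\alpha_i/(8\max_i\alpha_i)}\Big\}.$$

A cartel round is *stable* if $Y_i\le R-\delta$ for all $i$. A *reset* is a cartel round that is not stable, has $q\ge1/2$, and has $Y_i\ge d_0+y$ for all $i$.

**Lemma 2.** *Let $g\le y$, and let $s$ be a large stable cartel round. Suppose the cartel continues through the first round $s'$ in which some $Y_k$ exceeds $R-\delta/2$. Then*

$$s'\ge s^{1+\delta/3}\qquad\text{and}\qquad \log s'\ge\frac{\delta^2N_k(s)}{4\alpha_k}.$$

*If $s'$ is regular, it is a reset.*

### 3.2 Recovery from Price Wars

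The main technical result says that a reset is followed by another one before the cartel share can become small.

**Proposition 1.** *There is $g_0>0$, depending only on $d_0,d_1,d_2,R,\alpha_1,\alpha_2,\alpha_3,\sigma$ and $\delta$, such that for each $g<g_0$ there are $\rho,\gamma,C>0$ with the following property. Condition on a history at which round $t_0$ is a reset. Outside an event of probability $O((\log t_0)^{-\gamma})$, if all rounds from $t_0$ on are regular, then there is a stopping time $t_0'\in[t_0^{1+\delta/3},\infty]$ such that:*

1. *$t_0'$ is a reset if it is finite;*
2. *$q(t)\ge\rho$ on $[t_0,t_0')$;*
3. *the rounds of $[t_0,t_0')$ in which no firm is rich lie in one interval $[t,Ct]$.*

The danger is that one firm keeps charging $H$ until its estimate of $H$ has fallen to $d_0$. That firm would then almost stop trying $H$. The third firm prevents this. Once two firms undercut, each earns only $d_1<R$, so one of them resumes trying $H$. Those trials raise the last firm's observed profit from $L$, and it switches while its estimate of $H$ is still above $d_0$. Later all three firms try $H$ at a constant rate, and eventually they try it in the same round.

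The failure probabilities in Proposition 1 are summable over successive resets. This leads to the following theorem.

**Theorem 1.** *Assume (1), (2) and $g<g_0$. There is $\rho>0$ such that, almost surely, exactly one of the following holds.*

- ***Competition.*** *There are finitely many cartel rounds, and $M_i(T)=O(\log T)$ for every firm.*
- ***Collusion.*** *We have $\liminf_{T\to\infty}q(T)\ge\rho$, and*

$$\sum_{t\le T}\frac1t\,\mathbf 1\Big(\max_iU_i(t)<R-3\delta\Big)=O(\log\log T).$$

The parameter $\delta$ may be arbitrarily small, at the price of a smaller $g_0$. The threshold $g_0$ depends on the noise only through $\sigma$. For instance, one threshold serves all Gaussian noises truncated to $[-\sigma,\sigma]$, however small their variances.

## 4 Reaching Permanent Collusion

The next theorem answers Question 1.

**Theorem 2.** *Under the assumptions of Theorem 1, Collusion has positive probability. Consequently, every firm has expected regret $\Omega(T)$.*

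For Question 2, consider the attacker of Rangi et al. (2021). It may replace observed rewards by other values in $[0,1]$, and it pays the total absolute change.

**Corollary 1.** *Under the same assumptions, for every $\beta>0$ there is a finite $s$ such that an attacker who alters only the first $s$ rounds, at cost at most $3s$, brings about Collusion with probability at least $1-\beta$.*

In contrast, a single UCB learner has regret $o(T)$ under any contamination of size $(\log T)^{1-\epsilon}$ (Rangi et al., 2021, Theorem 1).

## 5 Comparison of Learning Models

**UCB with deterministic profits.** The closest results are those of Hansen et al. (2021) and Douglas et al. (2024). The former prove collusion in a noiseless two-price duopoly and treat noise by simulation. The latter extend the noiseless result to symmetric deterministic bandit algorithms. Theorem 2 needs neither noiseless profits nor identical algorithms. Wu and Zeevi (2026) review this literature and note that most of its theory assumes deterministic payoffs.

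**Learners that avoid dominated prices.** Bichler et al. (2024) prove that mean-based algorithms approach competitive prices in several Bertrand games. Nisan and Zerah (2026) rule out collusion for domination-avoiding learners. In the experiments of Bichler et al., UCB sustains high prices only when the sellers use the same version of it. Theorem 2 shows that noise and unequal exploration constants together do not guarantee that UCB abandons a strictly dominated price.

**Q-learning and aspirations.** Banchio and Mantegazza (2023) explain collusion between Q-learners by an endogenous coupling of their estimates. Xu and Zhao (2024) show that memoryless Q-learners with persistent, non-discriminatory exploration select the Nash equilibrium in the long run. In our analysis the index of the unused price acts as an aspiration level. That aspirations can support cooperation is an older idea (Karandikar et al., 1998). Here it is the UCB bonus that raises them again after each war.

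## 6 Conclusions

Three UCB sellers with independent noise can charge a strictly dominated price in a constant fraction of rounds forever. Conservativeness ends each cartel, and the ensuing war prepares the next one. Our argument uses a third firm, and we make no claim about duopolies. Extensions to more firms, more prices and larger $g$ remain open, as does a useful estimate of the probability in Theorem 2.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** One price has been charged at least $(t-1)/2$ times before $t$. In the last such round $s\ge(t-1)/2$, its index is at most $2$ if $t$ is large. The bonus of the other price is then at most $2$, so its count is at least $(\alpha_i/4)\log s$. ∎

**Proof of Lemma 2.** During the cartel, $Y_k$ changes only through its bonus. This bonus starts at most $3$ and rises by at least $\delta/2$. Hence $\sqrt{\log s'/\log s}\ge1+\delta/6$ and $\alpha_k\log s'/N_k\ge\delta^2/4$. This gives both inequalities, and also $q(s')\ge1/2$.

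Now consider any firm $i$. If $N_i\le2N_k$, its low-price bonus at $s'$ is at least $2y$. Otherwise $k$ charged $H$ in at least half of the rounds in which $i$ charged $L$. The average mean profit of $i$ at $L$ is then at least $d_0+D/2$. In both cases (4) gives $Y_i(s')\ge d_0+2y-g\ge d_0+y$. ∎

## Appendix B. Auxiliary Lemmas

We omit integer rounding of times, and $o(1)$ terms vanish uniformly as the times involved grow. For each firm define its *level*, *low lead* and *high lead* by

$$\ell=\min\{X,Y\},\qquad G=N(Y-X),\qquad W=M(X-Y).$$

For $u<v$ and any real $x$, definition (3) gives

$$N(v)(Y(v)-x)=N(u)(Y(u)-x)+\sum_{t\in[u,v):\,L}(r(t)-x)+B, \tag{5}$$

where $B=\sqrt{\alpha N(v)\log v}-\sqrt{\alpha N(u)\log u}$. If $v=O(u)$ and the sum has $l$ terms, then

$$0\le B\le\frac l2\sqrt{\frac{\alpha\log u}{N(u)}}+o(v-u). \tag{6}$$

The same identities hold for the high price.

**Lemma 3.** *The following hold for every firm.*

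*(a) An unused index does not fall, and rises by $O(1/(t\log t))$ per round. A used index moves by $O(1/\text{its count})$.*

*(b) The level rises by $O(1/(t\log t))$ per round. It falls only in a round after which the firm changes price.*

*(c) $X(v)\ge\min\{X(u),\min_{u\le t\le v}Y(t)\}-o(1)$, and likewise with $X$ and $Y$ exchanged.*

*(d) When $L$ is charged, $G$ has a bounded increment that is at least $r-X-o(1)$. The increment equals $r-X+o(1)$ if $N\ge\sqrt t$. The symmetric statement holds for $W$. When $H$ is charged, $G$ changes by $O(1+N/M)$.*

*Proof.* Part (a) follows from (3), (5) and Lemma 1. Parts (b) and (c) follow because the used index is the larger one. For (d), apply (5) to one round with $x=X(t)$, and use (a). ∎

Call the sum of $u_i(s)-x$ over the past low-price rounds of firm $i$ its *surplus over $x$*. The surplus over $d_0$ never decreases. In a regular round,

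$$N_i(Y_i-x)=(\text{surplus over }x)+O(t^{2/3}), \tag{7}$$

$$X_i=S+bQ(t)/M_i+o(1)\quad\text{if }M_i=\Omega(t), \tag{8}$$

$$\ell_i-o(1)\le U_i\le\max\{X_i,Y_i\}+o(1). \tag{9}$$

Since $M_i\ge Q(t)$, equation (8) applies whenever $q$ is bounded below. A firm earns more than $d_1$ only when both rivals charge $H$, and $R-3\delta\ge d_1+D+3\delta$. Hence

$$\text{if }k\text{ is rich at }t,\text{ then }M_i(t)\ge\delta t\text{ for both }i\ne k. \tag{10}$$

Fix a small $\varepsilon\le\min\{\sigma/20,\delta/12\}$. The six *noise sums* over an interval are the increments of the $Z_i^H$ and $Z_i^L$. A time $s$ is *$K$-quiet* if, for every $m\ge1$, all noise sums over $[s,s+m)$ are at most $K+\varepsilon m$ in absolute value.

A *script* of length $m$ gives each firm, in each of $m$ consecutive rounds, a target in $[-\sigma,\sigma]$ that may depend on the past. The script is *completed* if every noise lies within $\varepsilon$ of its target. Scripts only describe events, and involve no intervention.

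**Lemma 4.** *(a) Given the past at a stopping time $s$, the probability that some noise sum over $[s,s+m)$ exceeds $K+\varepsilon m$ in absolute value is at most $12e^{-\varepsilon K-\varepsilon^2m/2}$. So $s$ is $K$-quiet except with probability $O(e^{-\varepsilon K})$.*

*(b) There is $\pi>0$ such that every script of length $m$ is completed with conditional probability at least $\pi^m$. If scripts of length at most $m$ start at strictly increasing stopping times, the expected number of these times before the first completion is at most $m\pi^{-m}$.*

*Proof.* Part (a) is Azuma's inequality. The first claim of (b) follows from (2), compactness and independence. For the second, greedily select starting times at least $m$ apart. Each selected time accounts for at most $m$ starting times, and the expected number selected up to the first completion is at most $\pi^{-m}$. ∎

**Lemma 5.** *Let $v$ be a large all-low round in which every firm has $N_i\ge v/2$, $|X_i-d_0|\le\sigma/40$ and $G_i\le z\le v$. Then there is a script of length at most $2z/\sigma+2$ whose completion is followed by a stable cartel round.*

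*Proof.* By Lemma 3, in each following all-low round $G_i$ changes by $\xi_i$ up to an error of $\sigma/20$. Use as target the point of $[-\sigma,\sigma]$ nearest to $\sigma/4-G_i$. Each lead stays positive and falls by at least $\sigma/2$ per round until it enters $(\sigma/8,3\sigma/8)$, where it remains. When all three are there, use the target $-\sigma$. All leads become negative, so a cartel round follows. It is stable because $Y_i\le X_i\le d_0+D$. ∎

## Appendix C. Proof of Proposition 1

We write "w.h.p." for "outside an event of probability $O((\log t_0)^{-\gamma})$ for some $\gamma>0$". All counts and processes are stopped at the first irregular round. The constants are chosen in the order

$$\rho_1,\quad g,\quad \eta,\quad \kappa,\quad \Lambda',\quad \varepsilon,\quad A,\quad \gamma_0.$$

Of these, $\Lambda'$ and $A$ are large and the others are small. The letter $C$ denotes constants that do not depend on $\varepsilon$, $A$ or $\gamma_0$. Put

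$$K_0=\lceil\gamma_0\log\log t_0\rceil,\qquad n_0=\lceil(\log t_0)^{1/4}\rceil.$$

For small $\gamma_0$ we have $2AK_0\pi^{-2AK_0}=O((\log t_0)^{1/8})$. Lemma 4 and Markov's inequality then give the following principle.

> $(*)$ For a sequence of scripts of length at most $2AK_0$, w.h.p. fewer than $n_0$ of them start before the first completion, and that completion time, if finite, is $K_0$-quiet.

Let $t_1$ be the first round after $t_0$ in which no firm is rich. By (9), some firm is rich at $t_0$.

### Step 1: Stable cartels lock in

At each stable cartel round after $t_0$, start the script of length $AK_0$ with all targets zero. Let $\zeta$ be the first completion time, and apply $(*)$.

In a cartel round with $Y_i\le R-\delta/2$, the lead $W_i$ gains at least $\xi_i+\delta/2-o(1)$. So $m$ rounds after the start of the completed script,

$$W_i\ge\delta m/4-K_0\mathbf 1(m>AK_0)>0.$$

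The cartel therefore lasts until the round $s'$ of Lemma 2, which we take as $t_0'$. If $\zeta=\infty$, put $t_0'=\infty$. During this cartel $q$ increases, and from time $\zeta/\delta$ until $t_0'$ all firms are rich.

It remains to prove that, w.h.p., $q$ is bounded below up to $t_1$, and that $t_1<\zeta$ implies $\zeta\le3\Lambda'Q(t_1)$.

### Step 2: The cartel share is bounded below up to $t_1$

Put $\rho_2=\delta\rho_1/5$ and $\rho_3=\delta\rho_2$. We show that w.h.p. $q\ge\rho_3$ on $[t_0,t_1]$.

A *run* of firm $i$ is a maximal sequence of consecutive rounds after $t_0$ in which it charges $L$. The run is *exposed* if $X_i\le S+b\rho_1/2$ at its start. Let $N$ be the power of two with $N\le N_i<2N$, and put $K=\lceil\gamma_0\log N\rceil$.

An *opening* of $i$ is an all-low round of an exposed run in which $G_i\le K$, occurring before $t_1$ and before $q$ first falls to $\rho_2$. At an opening, $i$ is not rich by (9). Let $k$ be a rich firm and $j$ the remaining firm. Start the script of length $AK$ with target $\sigma$ for $j$ and target $0$ for the others.

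Let $\omega$ be the first completion time of any of these scripts. Let $\tau$ be the minimum of $\omega$, $t_1$ and the first time with $q\le\rho_2$.

**(a) W.h.p. $q$ does not fall to $\rho_2$ before $\min\{\omega,t_1\}$.** Fix $i$ and $N$. Consider the exposed runs that start before $\tau$ with $N\le N_i<2N$. Apart from the last one, they end before $\tau$ and within this range of $N_i$. In any round of such a run that is not all-low, $G_i$ gains at least $\xi_i+D/2$. We distinguish three types.

- *The run contains an opening.* By Lemma 4(b), the expected number of these runs is at most $AK\pi^{-AK}=O(\sqrt N)$.
- *The run contains all-low rounds but no opening.* After its last all-low round, the lead falls from at least $K-2$ to zero against the positive drift. By Lemma 4(a) and a union bound over at most $N$ all-low rounds, the expected number of these runs is $O(Ne^{-\varepsilon K})$.
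- *The run ends without an all-low round.* Each run avoids this type with conditional probability bounded below. It suffices that a zero-target script of constant length is completed and is followed by a quiet time with a constant parameter.

So the expected total number of runs is $O(N^{1-\gamma})$ for some $\gamma>0$. By Lemma 3 and $M_i\ge\rho_2N_i$, the two price changes of a run lower $\ell_i$ by $O(1/N)$. By Lemma 1, only $N=\Omega(\log t_0)$ occurs. Summing over $N$, the expected total fall of the levels due to exposed runs before $\tau$ is $O((\log t_0)^{-\gamma})$.

Suppose $q$ reaches $\rho_2$ while some firm is rich. By (8) and (10), another firm then has level at most $S+b\rho_1/4$. Its level at $t_0$ was at least $d_0+y>S+b\rho_1$. So its exposed runs have lowered its level by at least $b\rho_1/4-o(1)$. Markov's inequality proves (a).

**(b) A completed script leads to $t_1$.** Suppose $\omega<\infty$, and let $v$ be the opening whose script was completed. W.h.p. $\omega$ is $K$-quiet. Put $h=bq(v)$. By (8) and (10), at time $v$,

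$$b\rho_2\le h\le b\rho_1,\qquad h-o(1)\le X_i-S,\ X_j-S\le h/\delta+o(1). \tag{11}$$

Since $k$ is rich and $q(v)\le\rho_1$, its surplus over $R-4\delta$ is at least $3\delta v/4$. By (7),

$$Y_k\ge R-4\delta\ge d_0+2D+2\delta\quad\text{on }[v,v+\delta v/2]. \tag{12}$$

Suppose $j$ charges $L$ throughout $[v,v+m)$, where $m\le\delta v/2$. Let $a_k$ and $a_i$ count the high prices of $k$ and $i$ in this interval. Put $E=K+2\varepsilon m$. This bounds the noise sums of $k$ and $i$ over initial segments of the interval, together with any $o(m)$ terms.

*Firm $k$ rarely charges $H$.* Suppose $a_k>0$. Let $v'$ be its last high-price round in the interval, and put $x=X_k(v)\le Y_k(v)$. No cartel round has occurred since $v$. So (8) and (12) give $x-S\ge2D$ and, for small $\rho_1$, $M_k(v')/N_k(v')\le h/(2D+\delta)$. By (5),

$$M_k(v')(X_k(v')-x)\le-(a_k-1)(x-S)+E,$$

$$N_k(v')(Y_k(v')-x)\ge-m(x-S)-E.$$

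Since $X_k(v')\ge Y_k(v')$, we obtain

$$Da_k\le(\tfrac12-2\lambda)hm+CE,\qquad\text{where }\lambda=\frac{\delta}{4(2D+\delta)}. \tag{13}$$

*Firm $i$ often charges $H$.* Now let $v'$ be the last low-price round of $i$ in the interval, and put $x=X_i(v)$. By (4), its low-price bonus at $v$ is at most $Y_i(v)-S=x-S+o(1)$. Take $g\le2\lambda D\rho_2$, so that $g\le\lambda h$. Then (5), (6), (11) and (13) give

$$\begin{aligned}N_i(v')(Y_i(v')-x)&\le K+Da_k-(m-a_i-1)\Big(\frac{x-S}{2}-g\Big)+E\\&\le-\lambda hm+ha_i/2+CE,\\ M_i(v')(X_i(v')-x)&\ge-ha_i/\delta-E.\end{aligned}$$

We have $Y_i(v')\ge X_i(v')$, and $N_i(v')/M_i(v')\le2/\delta$ by (10). Hence

$$a_i\ge fm-CE,\qquad\text{where }f=\lambda\delta^2/3.$$

Note that $f$ does not depend on $\rho_1$.

*Firm $j$ keeps charging $L$.* During the script $G_j$ increases, provided $\rho_1/\delta\le\sigma/4$. For $m>AK$,

$$G_j(v+m)\ge\sigma AK+Da_i-\rho_1m/\delta-E\ge(\sigma A-C)K+(Df-\rho_1/\delta-C\varepsilon)m>0.$$

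By induction, $j$ charges $L$ until $v+\delta v/2$. Its surplus over $d_0$ is then at least $Df\delta v/4$. For small $\rho_1$, (7) and (11) show that it continues to charge $L$ until $v/\delta$.

Up to that time $Y_k\ge d_0+\delta^2/2$, so $k$ charges $H$ only while $M_k\le3Q(v)/\delta^2\le v/2$. Thus at most $2v$ rounds before $v/\delta$ have two or more high prices. Every firm has $U\le d_1+2\delta+o(1)$ at $v/\delta$, and so $t_1\le v/\delta$. Since $Q(v)\ge\rho_2v$, we get $q\ge\rho_3$ up to $t_1$.

### Step 3: A bound on the low lead

From now on assume $t_1<\zeta$ and write $Q=Q(t_1)$, so that $Q\le t_1\le Q/\rho_3$. We consider rounds up to $3\Lambda'Q$. We also stop at $\zeta$, where the proof is finished, and at the $n_0$-th stable cartel round, which w.h.p. does not come first.

By (9) and Lemma 3(b), all levels from $t_1$ on are at most $R-3\delta+o(1)$. All cartel rounds in this period are therefore stable, and $Q(t)=Q+o(Q)$. By (8) and Lemma 3(c),

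$$\ell_i(t)\ge\min\{d_0+y,\ S+b\rho_3,\ S+bQ/t\}-o(1). \tag{14}$$

Call a round $v$ *calm* if two conditions hold for every $s\in[t_1,v)$:

- the noise sums over $[s,v)$ are at most $K_0+\varepsilon(v-s)$ in absolute value;
- $[s,v)$ contains at most $\varepsilon(v-s)$ cartel rounds.

The second condition fails for at most $n_0^2/\varepsilon$ rounds $v$.

**Lemma 6.** *Let $J$ consist of two firms with $d=d_1$, or of all three firms with $d=d_0$. Let $k\in J$, $0<c_1\le1\le C_1$ and $\Gamma=2C_1/c_1$. Suppose $v/(2\Gamma)\ge t_1$, and that for all $t\in[v/(2\Gamma),v]$ and $i\in J$,*

$$M_i\le C_1Q,\quad X_i\ge S+1/C_1,\quad Y_i\le d+C_1Q/t,\quad X_k\ge d+c_1Q/t. \tag{15}$$

*If $\Lambda\ge\Lambda_0(c_1,C_1)$, if $\varepsilon$ is small given $\Lambda$, and if $v\in[\Lambda Q,2\Lambda Q]$ is calm, then $G_k(v)\le CK_0$.*

*Proof.* Put $\mu=4\Gamma C_1/\Lambda$ and $\nu=c_1/(2\Lambda)$. On the given interval, $M_i/N_i\le\mu$, $Y_i\le d+\mu$ and $X_k\ge d+\nu$.

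Firm $k$ charges $H$ at some time in $[v/\Gamma,v]$, since $X_k(v/\Gamma)>Y_k(v)$. Let $s$ be the last such time. We may assume $m=v-s>0$. Let $z$ be $d-d_0$ times the number of all-low rounds in $[s,v)$. Let $a_i$ count the high prices of $i\in J\setminus\{k\}$ in that interval.

Suppose $a_i>0$. Let $u$ be the last low-price round of $i$ before $s$, and $v'$ its last high-price round before $v$. Since $M_i\le C_1Q$, we have $u\ge v/(2\Gamma)$. Let $a\ge a_i-1$ count its high prices in $[u,v')$, so that $v-u\le m+a+1$. Put $x=X_i(u)\le Y_i(u)$ and $E=2K_0+4\varepsilon(m+a+1)$. Calmness and (5) give

$$M_i(v')(X_i(v')-x)\le-a/C_1+E,$$

$$N_i(v')(Y_i(v')-x)\ge-\mu m-z-1-E.$$

Since $X_i(v')\ge Y_i(v')$, we get $a/C_1\le\mu^2m+\mu z+1+2E$. For $\varepsilon\le1/(16C_1)$ this gives

$$a_i\le2C_1(\mu^2m+\mu z+8\varepsilon m)+CK_0.$$

By Lemma 3(d), $G_k(s+1)\le C$ and

$$G_k(v)\le C+\sum_{i\in J\setminus\{k\}}a_i-z-\nu m+K_0+2\varepsilon m.$$

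For large $\Lambda$ we have $4C_1\mu\le1$ and $4C_1\mu^2\le\nu/2$. For small $\varepsilon$, the coefficients of $z$ and $m$ are then nonpositive. ∎

### Step 4: The last firm switches in time

Let $\eta\le g/2$. Put $w(x)=bQ/(g+x)$ and $t_2=w(\eta/2)$. We show that w.h.p.

$$N_i(t_2)>\kappa Q\quad\text{for every firm }i. \tag{16}$$

At most one firm has $N_i(t_1)\le\delta t_1$, since otherwise the remaining firm would be rich. So suppose $N_j(t_1)\le\kappa Q$, while the other two counts exceed $\delta Q$. In this step we consider only rounds $t\le t_2$ with $N_j(t)\le\kappa Q$. At most $\kappa Q$ all-low rounds precede such a round.

**(a) The other two firms satisfy (15).** Put $c=\delta/10$. We first claim that at some time in $[t_0,t_1)$, some firm $k$ has $\ell_k\ge R-2\delta$ and $N_k\ge cQ$.

Let $u\ge t_0$ be the last cartel round before $t_1$ that is not stable. Then $Q(u)=Q-o(Q)$, and some firm $k'$ has $\ell_{k'}(u)>R-\delta$. If $N_{k'}(u)\ge cQ$, the claim holds.

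Otherwise, on $[u,u+4cQ]$ every firm has $M_i\le(1+6c)M_{k'}(u)$, and so $X_i\ge R-2\delta$ by (8). Firm $k'$ stays rich on this interval, which therefore precedes $t_1$ and contains $o(Q)$ cartel rounds. Some firm charges $L$ more than $cQ+1$ times in it. Its last such round proves the claim.

For small $\kappa$ we have $k\ne j$. The surplus of $k$ over $d_1$ is at least $cDQ$ at the time just found, and it falls only in all-low rounds. By (7) and Lemma 3(c),

$$X_k(t)\ge d_1+c_1Q/t,\qquad\text{where }c_1=cD/3.$$

The remaining firm $i$ has $Y_i\ge d_1-\kappa/\delta-o(1)$ from $t_1$ on, and $X_i(t_1)\ge S+b\rho_3-o(1)$. Hence $X_i,X_k\ge S+\eta_1$, where $\eta_1=D\rho_3/2$. By (8), $M_i,M_k\le2Q/\eta_1$.

Each of these two firms earns more than $d_1$ only when the other charges $H$. So $Y_i,Y_k\le d_1+5Q/(\eta_1t)$ for $t\ge8Q/\eta_1$. Thus (15) holds from then on with $C_1=5/\eta_1$.

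The constants $c_1$ and $C_1$ do not depend on $g$. For small $g$, Lemma 6 therefore applies with $\Lambda=b/(2g)$. This is the last restriction on $g$, apart from $2g\le\min\{y,2D\rho_3\}$. We conclude that $G_k\le CK_0$ in every calm round of the window $I=[w(2\eta),w(\eta)]$.

**(b) Firm $j$ charges $L$ in many calm rounds.** Suppose $N_j\le\kappa Q$ throughout $I$. By (14), $Y_j\ge d_0+2\eta-o(1)$ at the start of $I$. Firm $j$ charges $H$ in one of the last $\kappa Q+1$ rounds of $I$. In that round $Y_j\le X_j\le d_0+3\eta/2$, by (8) and the smallness of $\kappa$. By conservativeness, this fall needs $\Omega(\log t_0)$ low-price rounds. Consider the first $n=\lceil(\log t_0)^{3/4}\rceil$ of them.

We bound the expected number of these rounds that violate the noise condition of calmness. All sums below end at the $n$-th such round, at the end of $I$, or when we stop, whichever is first.

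The lead $W_j$ has bounded increments while $j$ charges $H$. So if $j$ charges $L$ in a round $v>s$, then $v-s\ge W_j(s)^+/C$. Sum Lemma 4(a) over all pairs $s<v$ that satisfy this constraint. The pairs with $s$ before $I$ contribute $O(e^{-\varepsilon K_0})$. The expected number of violations is therefore

$$O(e^{-\varepsilon K_0})\Big(1+\mathbb E\sum_{s\in I}e^{-\varepsilon^2W_j(s)^+/(2C)}\Big). \tag{17}$$

While $j$ charges $H$ in non-cartel rounds, $W_j$ has drift at most $-g/2$, because $Y_j\ge d_0$. Consider a stretch of consecutive high prices of $j$. By optional stopping, once $W_j\le x$ its expected remaining length is at most $C(1+x)$, plus $C$ times its expected number of cartel rounds. There are at most $n$ stretches, $n$ low-price rounds and $n_0$ cartel rounds. Hence

$$\mathbb E\,\#\{s:W_j(s)^+\le x\}\le Cn(1+x),$$

and (17) is $O(ne^{-\varepsilon K_0})$. Also $n_0^2/\varepsilon=o(n)$. So w.h.p. at least $n/2$ of the $n$ rounds are calm.

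**(c) One of these rounds starts a long run.** At each calm low-price round of $j$ in $I$, start the script of length $AK_0$ with target $\sigma$ for $j$ and $0$ for the others. By $(*)$, w.h.p. one is completed, and the first completion time is $K_0$-quiet. Let $v$ be the start of that script.

Suppose $j$ charges $L$ throughout $[v,v+m)$, and let $a$ count the rounds of this interval that are not all-low. In an all-low round, $G_k$ changes by at most $\xi_k-D+o(1)$. In any round it changes by at most a constant $C'$ that depends on $g$ but not on $\eta$ or $\kappa$. If $a<m$, evaluating $G_k$ at the last all-low round gives

$$0\le CK_0+(C'+1)a-D(m-a-1)+2\varepsilon m.$$

Hence in all cases $a\ge f'm-CK_0$, where $f'=D/(2C'+4)$.

Choose $\eta$ with $3\eta\le\min\{\sigma/4,Df'/2\}$. For small $\kappa$, (8) gives $X_j\le d_0+3\eta$. So $G_j$ increases during the script, and for $m>AK_0$,

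$$G_j(v+m)\ge(\sigma A-C)K_0+(Df'-3\eta-2\varepsilon)m>0.$$

Thus $j$ charges $L$ until $N_j>\kappa Q$. For small $\kappa$ this happens before $t_2$, which proves (16).

### Step 5: The three firms regroup

By (14), every level at $t_2$ is at least $d_0+\eta/2-o(1)$. By (16) and (7), every surplus over $d_0$ is then at least $\kappa\eta Q/3$. Lemma 3(c) gives

$$X_i(t)\ge d_0+\frac{\kappa\eta Q}{5t}\qquad\text{for all }i\text{ and }t\ge t_2.$$

By (8), $M_i\le2Q/g$. It follows that $Y_i\le d_0+9Q/(gt)$ for $t\ge5Q/g$. So (15) holds with $J$ the set of all firms, with any $k$, and with $c_1=\kappa\eta/5$ and $C_1=9/g$.

Take $\Lambda'$ large. By Lemma 6, every calm all-low round of $[\Lambda'Q,2\Lambda'Q]$ satisfies the hypotheses of Lemma 5 with $z=CK_0$. All but $6Q/g$ rounds of this window are all-low. By Lemma 4(a) and Markov's inequality, w.h.p. at least half of its rounds are calm.

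At each calm all-low round of the window, start the script of Lemma 5 followed by the script of Step 1. The total length is at most $2AK_0$. By $(*)$, w.h.p. one of these scripts is completed, and so $\zeta\le3\Lambda'Q$. The proposition follows with $\rho=\min\{\rho_3,1/(3\Lambda')\}$. ∎

## Appendix D. Proof of Theorem 1

Apply Proposition 1 at successive resets. The logarithm of the time grows by a factor of at least $1+\delta/3$ from each reset to the next. So there are $O(\log\log T)$ cycles before $T$, and the failure probabilities are bounded by a geometric series. At a reset $t_0$ we obtain

$$\mathbb P\big(\text{all rounds from }t_0\text{ on are regular, and Collusion fails}\mid\text{past}\big)=O((\log t_0)^{-\gamma}). \tag{18}$$

Almost surely, all late rounds are regular and all six average noises tend to zero. In particular $Y_i\ge d_0-o(1)$. There are three cases.

**Case 1: finitely many cartel rounds.** Then $\hat\mu_i^H\to S$. Firm $i$ charges $H$ only when its high-price bonus is at least $g-o(1)$. Hence $M_i(T)=O(\log T)$, and Competition holds.

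**Case 2: infinitely many cartel rounds, finitely many of them stable.** In each late cartel round, some firm has level above $R-\delta$ and is therefore rich. By (10), another firm $i$ has $M_i\ge\delta t$. It also has $X_i\ge Y_i\ge d_0-o(1)$, so (8) gives $q\ge g\delta/2$.

For any late round $t$, the next cartel round $t'\ge t$ has $Q(t')=Q(t)$. Hence $q(t)\ge g\delta/2$ and $t'\le2t/(g\delta)$. By Lemma 3(b) and (9), the firm with level above $R-\delta$ at $t'$ is rich at $t$. So Collusion holds, once we take $\rho\le g\delta/2$.

**Case 3: infinitely many stable cartel rounds.** Let $\mathcal B_s$ be the event that this case occurs, all rounds from $s$ on are regular, and Collusion fails. Use the argument of Step 1 with a large constant in place of $K_0$. It shows that each late stable cartel continues to the round $s'$ of Lemma 2 with conditional probability at least some $\pi_1>0$.

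By (18), the conditional probability of $\mathcal B_s$ at each such stable round is at most $1-\pi_1/2$. By Lévy's zero–one law, this conditional probability tends to $1$ almost surely on $\mathcal B_s$. Hence $\mathbb P(\mathcal B_s)=0$ for every $s$. ∎

## Appendix E. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** If Competition has probability zero, Theorem 1 shows that Collusion has probability one. So suppose Competition has positive probability.

On that event $N_i(t)/t\to1$, $Z_i^L(t)=o(t)$ and $Y_i(t)\to d_0$. Each firm charges $H$ infinitely often by Lemma 1, so $X_i\ge d_0-o(1)$ by Lemma 3(c). In late all-low rounds $v$ we therefore have $X_i=d_0+o(1)$ and $G_i=o(v)$.

From such a round, Lemma 5 gives a script of length $o(v)$ that leads to a stable cartel round $s$. In that round $N_i\ge s/2$ and $Z_i^L\ge-gN_i/2$. Continue with targets $\pm2\varepsilon$, choosing the sign opposite to that of $Z_i^H$. All high leads increase, so the cartel lasts until the round $s'$ of Lemma 2. This round is finite and is determined at time $s$. The whole script is thus completed with positive probability.

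At $s'$, all six sums $Z$ are at most $s+1$ in absolute value, while $\log s'=\Omega(s)$. Hence, with positive probability, there is an arbitrarily late reset at which (4) holds with both bounds halved. By Azuma's inequality, all later rounds are then regular with conditional probability $1-o(1)$. By (18), Collusion has positive probability.

Finally, Fatou's lemma gives $\liminf_T\mathbb E\,q(T)\ge\rho\,\mathbb P(\text{Collusion})>0$. The regret bound follows. ∎

**Proof of Corollary 1.** By Theorem 2 and Lévy's zero–one law, there is a history of some finite length $s$ given which Collusion has probability at least $1-\beta$. The attacker shows the firms the rewards of this history, at a cost of at most $3$ per round. Prices are deterministic functions of the observed rewards, so the firms reproduce the history, and their later play has the corresponding conditional law. ∎
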